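# The Authentication Rate of a Wiretap Channel against a Rushing Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang and Qin studied message authentication codes (MACs) that send the message over a free but insecure channel and a tag over $n$ uses of a wiretap channel. We ask how large their authentication rate, the message length per channel use, can be. Our attacker is *rushing*: he sees his output of the wiretap channel before he modifies the message.

With a key of $\kappa n+o(n)$ bits and secrecy capacity $C_s>0$, we achieve every exponent below $\kappa+C_s$ for this rate. The earlier schemes have exponent at most $\kappa$. Our main result is an upper bound for main channels with no zero transition probability. It shows that a MAC with exponentially small completeness error is broken once its exponent exceeds $\kappa+\bar C$, for a single-letter quantity $\bar C\ge C_s$.

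Under these assumptions, the optimal exponent is exactly $\kappa+C_s$ for physically degraded channels. For independent noises, it is $\kappa+C_s$ when the attacker's channel is noisy enough, and in particular for binary symmetric channels with $q\ge 1-2^{-h(p)}$. For independent noises it is also $\kappa+C_s$ among MACs with tags of $o(n)$ bits. In the other cases a gap may remain.

## I. Introduction

A MAC lets Bob check that a message comes from Alice, with whom he shares a secret key. If the channel is noiseless and the attacker Oscar is computationally unbounded, each authentication uses up part of the key [3]. Noise on Oscar's channel changes this, and a short key can then serve for polynomially many messages [1], [4].

Chen, Jiang and Qin [1] treat the wiretap channel as the expensive resource. The message travels over a noiseless channel that Oscar controls, and only the tag uses the wiretap channel. They measure a MAC by $\rho_{auth}=\frac1n\log|\mathcal M|$, where $\mathcal M$ is the message space. They observe that Bob only has to verify the tag and need not decode it. This raises $\rho_{auth}$ by a constant factor over a scheme based on a secrecy code. It also suggests asking whether secrecy capacity limits authentication at all.

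The answer depends on what Oscar knows when he acts. In the formal model of [1], he modifies the message using his channel outputs from earlier sessions only. But a man in the middle can hold the message until he has also received the current output, and the follow-up work [2] allows this. We call such an attacker *rushing*. Our construction is secure in both models. Our upper bound is for the rushing model only.

### A. Related works

Lai, El Gamal and Poor [4] initiated authentication over a wiretap channel. The trade-offs in [6] concern messages that are themselves sent over the noisy channel. In [1] and [2], the tag is a function $h_K(M)$ of an $\ell$-bit key and the message. Distinct messages must then define distinct functions of the key, so $\rho_{auth}=O(2^\ell)$.

Exponentially long messages appear in identification, introduced by Ahlswede and Dueck [7]. Its usual converse is the resolvability argument of Han and Verdú [8]. Ahlswede and Zhang [9] showed that hiding the message from an eavesdropper costs no identification rate if $C_s>0$. Related keyless authentication problems are treated in [10], [11]. In a computational setting, Cohen and Naor [12] derived key agreement from short equality protocols whose inputs are chosen adaptively. We know of no earlier upper bound that ties $\rho_{auth}$ to the secrecy capacity.

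### B. Contribution

Let $W(y,z|x)$ be the wiretap channel, with marginals $W_1$ to Bob and $W_2$ to Oscar. With $(X,Y,Z)\sim P_XW$, and suprema over $P_X$ and finite $V$, put

$$C_s=\sup_{V\to X\to YZ}\big[I(V;Y)-I(V;Z)\big],\qquad \bar C=\sup_{V\to XZ\to Y}\big[I(V;Y)-I(V;Z)\big].$$

The first is the secrecy capacity [5]. In the second, $V$ may also depend on Oscar's output. Let $C_{auth}(\kappa)$ be the best exponent of $\rho_{auth}$ against a rushing attacker at key rate $\kappa$. If $C_s>0$ and $W_1$ has no zero entry, we prove

$$\kappa+C_s\ \le\ C_{auth}(\kappa)\ \le\ \kappa+\bar C .$$

Section VI gives the cases where the two sides agree. In those cases, verification without decoding cannot beat the secrecy capacity in the exponent.

The difficulty lies in the upper bound. Resolvability conditioned on Oscar's output leads to $\max I(X;Y|Z)$, which is too large when the noises are independent. For example, take binary symmetric channels with crossover probabilities $0.1$ and $0.3$. That quantity is about $0.456$, while we show that the truth is $C_s\approx0.412$.

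Our attack splits Bob's output distribution into concentrated pieces, each with a description of polynomial length. Oscar can narrow the actual piece down to a list of about $2^{n(\kappa+\bar C)}$ candidates. He then substitutes another message with the same list.

The construction combines known ideas: hashing with a fresh seed [7], [13] and sending the key under a secrecy code [4]. In the attack, resampling from a posterior is a familiar device (see, e.g., [14]). The splitting into concentrated pieces follows Austin [15].

Section II collects tools and Section III defines the model. Section IV gives the scheme and Section V the attack. Section VI compares the bounds, and Section VII concludes.

## II. Preliminaries

We use the following conventions.

- All random variables (RVs) outside the Appendix are finite. Logarithms are to base 2, $h$ is the binary entropy, and $a*p=a(1-p)+p(1-a)$.
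- $\bar d(P,Q)$ is the least expected Hamming distance in a coupling of $P$ and $Q$. "Lipschitz" on $\mathcal A^n$ means 1-Lipschitz for the Hamming distance.
- A conditional divergence such as $D(P_{Z|X}\|W_2^n)$ is averaged over the conditioning variables.
- $W(y|x,z)$ is the law of Bob's letter given the input and Oscar's letter. The noises are *independent* if $W(y,z|x)=W_1(y|x)W_2(z|x)$.

### A. Secrecy codes

For each $R<C_s$ there is $c>0$ such that, for large $n$, there is a stochastic code for $\lfloor nR\rfloor$-bit strings with two properties. Its maximal error probability is at most $2^{-cn}$. For every string, Oscar's output is within total variation distance $2^{-cn}$ of one fixed distribution. This follows from [5], [16] by expurgation and Pinsker's inequality.

### B. Partition into concentrated pieces

The next lemma is proved in the Appendix. It is important that $c_\alpha$ does not depend on $\epsilon$.

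**Lemma 1.** Fix a finite alphabet $\mathcal A$ and $\alpha>0$. There is $c_\alpha>0$ such that, for every $\epsilon>0$ and all large $n$, some set $\mathcal R$ of $2^{n^{O(1)}}$ distributions on $\mathcal A^n$ has the following properties. The $O(1)$ depends only on $\mathcal A,\alpha,\epsilon$.

1. $R(f\ge E_Rf+tn)\le 2^{-c_\alpha t^2n}$ for all $R\in\mathcal R$, Lipschitz $f$ and $t>0$.
2. Suppose the coordinates of $A\in\mathcal A^n$ are independent given an RV $\Omega$. Then there is a function $g:\mathcal A^n\to\mathcal R$ such that $G=g(A)$ satisfies
$$H(G|\Omega)\le\alpha n,\qquad E\,D(P_{A|G}\|G)\le\epsilon n .$$

### C. A robust single-letter bound

**Lemma 2.** Let $X,Y,Z$ be sequences of length $n$, and let $U$ be a function of $V$. Suppose

$$D(P_{Z|UX}\|W_2^n)\le\theta n,\qquad D\big(P_{Y|VXZ}\|W^n(\cdot|X,Z)\big)\le\theta n .$$

Then $I(V;Y|U)-I(V;Z|U)\le n(\bar C+\omega(\theta))$, where $\omega$ depends only on the alphabets and $\omega(\theta)\to0$ as $\theta\to0$. If the first hypothesis holds with $V$ in place of $U$, then $\bar C$ can be replaced by $C_s$.

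*Proof.* Marton's inequality [17] gives $\bar d(P,Q)\le\sqrt{nD(P\|Q)}$ for every product distribution $Q$. So from $(U,X,Z)$ we can generate $Z^*$ that has law $W_2^n(\cdot|X)$ given $(U,X)$ and is at expected distance at most $n\sqrt\theta$ from $Z$.

We also have $\bar d(W^n(\cdot|x,z),W^n(\cdot|x,z^*))\le d_H(z,z^*)$. So we can next generate $Y^*$ that has law $W^n(\cdot|X,Z^*)$ given $(V,X,Z,Z^*)$ and is at expected distance at most $2n\sqrt\theta$ from $Y$. By Fano's inequality, passing to $(Y^*,Z^*)$ changes the expression by at most $n\omega(\theta)$.

Put $U_i=(U,Y_1^*,\dots,Y^*_{i-1},Z^*_{i+1},\dots,Z^*_n)$. The Csiszár–Körner identity [5] gives

$$I(V;Y^*|U)-I(V;Z^*|U)=\sum_i\big[I(V;Y_i^*|U_i)-I(V;Z_i^*|U_i)\big].$$

Given $U_i$, the pair $(Y_i^*,Z_i^*)$ is the output of $W$ on input $X_i$, and $V\to X_iZ_i^*\to Y_i^*$. Hence each term is at most $\bar C$.

For the last claim, generate $Z^*$ with $V$ in place of $U$. Then $V\to X_i\to Y_i^*Z_i^*$ given $U_i$, so each term is at most $C_s$. ∎

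## III. MAC for a wiretap channel: the model

**Syntax model.** Alice and Bob share a uniform $\ell$-bit key $K\in\mathcal K$, where $\ell=O(n)$. To authenticate $M\in\mathcal M$, Alice computes $(S,X^n)$ from $M$, $K$ and private coins. She sends $S$, which may be arbitrarily long, over the noiseless channel. She sends $X^n$ over $W$. Bob receives $(S',Y^n)$ and outputs $\mathrm{Dec}(K,S',Y^n)\in\mathcal M\cup\{\perp\}$.

**Adversary model.** Oscar chooses Alice's messages and learns whether Bob accepts. He may interleave two types of attack.

I. After seeing $S$ and $Z^n$ in a session, he replaces $S$ by $S'$. He succeeds if Bob's output is neither $M$ nor $\perp$.

II. He sends Bob any pair $(\hat S,\hat Y^n)$. He succeeds if Bob's output is not $\perp$.

**Authentication property.** A MAC, meaning a sequence of codes indexed by $n$, is *secure* if it has two properties.

1. *Completeness.* There is $c>0$ such that, without an attack, Bob outputs each sent message with probability at least $1-2^{-cn}$.
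2. *Authentication.* With polynomially many sessions and attacks, Oscar's success probability is negligible in $n$.

**Efficiency.** $C_{auth}(\kappa)$ is the supremum of $\liminf\frac1n\log\rho_{auth}=\liminf\frac1n\log\log|\mathcal M|$ over secure MACs with $\limsup\ell/n\le\kappa$.

A MAC has *short tags* if $I(M,S;K,X^n)=o(n)$ for uniform $M$. This holds if $S=M$ and $X^n$ is determined by the key, Alice's coins and a tag of $o(n)$ bits. The tag may be any function of the message, the key and the coins.

## IV. Our Scheme

The idea is to spend almost all of the secrecy capacity on a fresh seed for the hash function, and very little on the tag.

Fix $\gamma\in(0,C_s)$. Let $t=\lceil\sqrt n\rceil\le\ell$, $b=\lfloor n(C_s-\gamma)\rfloor$ and $a=\ell+b-4t$. A message is a polynomial $m$ over $\mathbb F_{2^a}$ of degree less than $2^{a-t}$.

For $u\in\mathbb F_{2^a}$ and $v\in\mathbb F_{2^t}$, cut $m(u)$ into $\lceil a/t\rceil$ blocks of $t$ bits. Read them as the coefficients of a polynomial over $\mathbb F_{2^t}$, and let $h_{u,v}(m)$ be its value at $v$. For uniform $(u,v)$, two distinct messages collide with probability at most $(a/t+2)2^{-t}$.

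Write $K=(K_0,K_1)$, where $K_1$ has $t$ bits.

1. *Encode.* Alice draws a uniform string $r$ of $b-2t$ bits and reads $(K_0,r)$ as $(u,v)$. She sends $S=M$. She sends $(K_1,r,h_{u,v}(M))$ with the secrecy code of Section II-A.
2. *Decode.* Bob decodes the three fields. He accepts the received message if the first field is $K_1$ and the third is its hash under $K_0$ and the second field.

**Theorem 1.** If $C_s>0$, this MAC is secure, has short tags, and satisfies $\log\log|\mathcal M|\ge\ell+n(C_s-\gamma)-O(\sqrt n)$.

*Proof.* The message size, completeness and short tags follow from the construction.

Let $L$ bound the number of sessions and attacks. First give Bob the correct three fields in every session. Then replace each $Z^n$ by an independent sample of the fixed distribution. These two changes alter Oscar's success probability by at most $2L2^{-cn}$.

Until the first success, Bob accepts exactly the unmodified sessions. So we may answer Oscar by that rule and ask whether any of his attacks would have succeeded. His view is now independent of $K$ and of all the seeds. A Type I attack therefore succeeds with probability at most $(a/t+2)2^{-t}$. A Type II attack must guess $K_1$, which has probability $2^{-t}$. A union bound completes the proof. ∎

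## V. The Upper Bound

**Theorem 2.** Assume $W_1(y|x)>0$ for all $x,y$, and consider a MAC that satisfies completeness. Let $C=\bar C$. If the noises are independent and the MAC has short tags, let $C=C_s$ instead. Suppose that, for some $\gamma>0$ and all large $n$,

$$\log\log|\mathcal M|\ge\ell+n(C+4\gamma).$$

Then a single rushing Type I attack on a uniformly random message succeeds with probability tending to 1.

We call the second choice of $C$ the *short-tag case*. In this section $M$ is uniform, we drop the superscript $n$, and $\bar Y=(K,Y)$.

### A. Oscar's list

We will need the same estimate for the true message and for the forged one, so we state it for a general index $J$. Let $J$ and $U$ be jointly distributed with $(K,X,Y,Z)$. Call $J$ *$\alpha$-admissible* if it determines $U$ and

$$JK\to XZ\to Y,\qquad I(U;Z|X)\le\alpha n,\qquad I(J;Z|U)\le\alpha n .$$

In the short-tag case we also require $I(J,K;Z|X)\le3\alpha n$.

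A *piece* is a pair $g=(k,R)\in\mathcal K\times\mathcal R$, with $\mathcal R$ from Lemma 1 for the alphabet $\mathcal Y$. We identify $g$ with the distribution $\delta_k\times R$ on $\mathcal K\times\mathcal Y^n$.

The lemma says that a short list of weighted pieces, known to Oscar, accounts for the likelihood of $\bar Y$. The reason is that the piece containing $\bar Y$ is known to Bob and almost determined by $(J,K,X,Z)$. It therefore behaves like a secret key, and Lemma 2 bounds Oscar's uncertainty about it.

**Lemma 3.** For all $\beta,\gamma>0$ there is $\alpha>0$ such that the following holds for every $\eta>0$ and all large $n$. Take $\mathcal R$ with parameters $\alpha$ and $\epsilon=\beta\eta/8$. For every $\alpha$-admissible $J$ there are

- weights $p_j(g)\in\{0\}\cup\{2^{-i}:0\le i\le n^2\}$ with $\sum_gp_j(g)\le1$,
- lists $\mathcal L(j,z)$ of at most $2^{\ell+n(C+\gamma)}$ pieces, and
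- a random piece $G$,

such that, with probability at least $1-\beta$,

$$G\in\mathcal L(J,Z)\quad\text{and}\quad P_{\bar Y|J}(\bar Y|J)\le2^{\eta n}\,p_J(G)\,G(\bar Y).\tag{1}$$

*Proof.* For each value $(j,k)$ of $(J,K)$, apply Lemma 1 to the conditional law with $A=Y$ and $\Omega=(X,Z)$. This gives a function $g_{j,k}$. Put $G=(K,g_{J,K}(Y))$. Then

$$H(G|J,K,X,Z)\le\alpha n,\qquad E\log\frac{P(\bar Y|J,G)}{G(\bar Y)}\le\epsilon n .$$

*The weights.* Obtain $p_j(g)$ by rounding $P(g|j)$ down to an allowed value. Given $J$, the piece $G$ takes at most $2^{O(n)}$ values. So $p_J(G)\ge P(G|J)/2$ with probability $1-o(1)$.

The negative part of the logarithm above has mean at most 1. By Markov's inequality, the logarithm exceeds $\eta n-1$ with probability at most $\beta/4$. Since $P(\bar Y|J)=P(G|J)P(\bar Y|J,G)$, the second part of (1) fails with probability at most $\beta/4+o(1)$.

*The lists.* Let $\mathcal L(j,z)=\{g:P(g|j,z)\ge2^{-\ell-n(C+\gamma)}\}$, and let $B$ be the event $G\notin\mathcal L(J,Z)$. Suppose $P(B)\ge\beta/2$. A superscript $B$ will denote conditioning on $B$.

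For unlisted $g$ we have $P^B(g|j,z)=P(g|j,z)/P(B|j,z)$. Also $E^B\log P(B|J,Z)\ge\log P(B)$, because the difference is a divergence. Hence

$$H^B(G|J,Z)\ge\ell+n(C+\gamma)-\log(2/\beta).\tag{2}$$

Put $V=(J,G)$. As $G$ is a function of $(J,K,Y)$, we have $H^B(G|J)\le\ell+I^B(V;Y|U)$. Moreover $I^B(G;Z|J)=I^B(V;Z|U)-I^B(J;Z|U)$. Subtracting gives

$$H^B(G|J,Z)\le\ell+\big[I^B(V;Y|U)-I^B(V;Z|U)\big]+I^B(J;Z|U).\tag{3}$$

Before conditioning, the two divergences in Lemma 2 equal $I(U;Z|X)$ and $I(V;Y|X,Z)=I(G;Y|J,K,X,Z)$. Both are at most $\alpha n$. In the short-tag case, $Y$ and $Z$ are independent given $(J,K,X)$. So we also have $D(P_{Z|VX}\|W_2^n)=I(J,K;Z|X)\le3\alpha n$.

Additional conditioning on the indicator of $B$ raises each of these quantities, and $I(J;Z|U)$, by at most 1. Under $P^B$ they are therefore all at most $\theta n$, where $\theta=7\alpha/\beta$.

By Lemma 2, the right side of (3) is at most $\ell+n(C+\omega(\theta)+\theta)$. This contradicts (2) if $\alpha$ is small enough in terms of $\beta$ and $\gamma$. Thus $P(B)<\beta/2$. ∎

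### B. Proof of Theorem 2

**Proof idea.** Oscar summarizes the session by his list and draws a new message from the posterior given that summary. Sharing the list is not enough for acceptance. Bob may reject a tiny part of each piece, and the forgery could be correlated with that part.

So Oscar applies Lemma 3 to the forged message too, and adds the resulting list to his summary. He repeats this until it stops being informative. At that point the law of $\bar Y$ given the forgery is essentially dominated by a mixture of pieces that Bob accepts.

**Proof.** Fix $\beta>0$ and take $\alpha$ from Lemma 3.

*Step 1: the true index.* For each value $(m,s)$ of $(M,S)$, apply Lemma 1 with $A=Z$, $\Omega=X$ and $\epsilon=\alpha$. This gives a function $g_{m,s}$. Put $U=g_{M,S}(Z)$ and $J=(M,S,U)$. Oscar knows $J$. We have

$$I(J,K;Z|X)\le H(U|M,S,X)\le\alpha n,\qquad I(J;Z|U)\le E\,D(P_{Z|J}\|U)\le\alpha n .\tag{4}$$

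Also $JK\to XZ\to Y$. So $J$ is $\alpha$-admissible.

*Step 2: good pieces.* For $j=(m,s,u)$, let $\mathcal B_j=\{(k,y):\mathrm{Dec}(k,s,y)\ne m\}$. Let $f_j(k,y)$ be the Hamming distance from $y$ to $\{y':(k,y')\in\mathcal B_j\}$, or $n$ if that set is empty.

Let $w=\min W_1(y|x)>0$. Changing $\delta n$ letters of $y$ changes $W_1^n(y|x)$ by a factor at most $w^{-\delta n}$. By completeness,

$$P(f_J(\bar Y)<\delta n)\le2^{nh(\delta)}(|\mathcal Y|/w)^{\delta n}2^{-cn}.$$

Fix $\delta>0$ so that this is $o(1)$. Put $c'=c_\alpha\delta^2/4$, with $c_\alpha$ for the alphabet $\mathcal Y$, and put $\eta=c'/4$.

Call a piece $g$ *good for $j$* if $E_gf_j\ge\delta n/2$. By Lemma 1(1), a good piece has $g(\mathcal B_j)\le2^{-c'n}$. Any other piece has $g(f_j\ge\delta n)\le2^{-c'n}$.

Apply Lemma 3 to $J$. Consider the event that (1) holds, $f_J(\bar Y)\ge\delta n$, and $G$ is not good for $J$. Its probability is at most

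$$\sum_jP(j)\sum_{g\text{ not good for }j}2^{\eta n}p_j(g)\,g(f_j\ge\delta n)\le2^{(\eta-c')n}=o(1).$$

Let $\Pi_j=\sum_gp_j(g)\,g$, summed over the pieces good for $j$. Let $\Pi_{j,z}\le\Pi_j$ be the same sum restricted to $\mathcal L(j,z)$. Then

$$\Pi_j(\mathcal B_j)\le2^{-c'n}\quad\text{for every }j,\tag{5}$$

$$P\big[P_{\bar Y|J}(\bar Y|J)\le2^{\eta n}\Pi_{J,Z}(\bar Y)\big]\ge1-\beta-o(1).\tag{6}$$

A weighted piece has a description of $n^{O(1)}$ bits. So a sum such as $\Pi_{j,z}$ has a description of $2^{\ell+n(C+2\gamma)}$ bits.

*Step 3: the forged index.* Let $F$ be any function of $(J,Z)$ that includes $U$ and $\Pi_{J,Z}$. Draw $J'=(M',S',U)$ from $P_{J|FZ}$, independently of everything else given $(F,Z)$. Then $(J',Z,F)$ has the same law as $(J,Z,F)$. In particular $\Pi_{J',Z}=\Pi_{J,Z}$.

We check that $J'$ is $\alpha$-admissible. The Markov chain holds because $J'$ is generated from $(J,Z)$. The two general inequalities are unchanged. In the short-tag case, data processing and (4) give

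$$\begin{aligned}I(J',K;Z|X)&\le I(U;Z|K,X)+I(J';Z|U)+I(J';K,X|Z,U)\\&\le2\alpha n+I(J;K,X|Z)\\&\le2\alpha n+I(M,S;K,X)\le3\alpha n .\end{aligned}$$

The last line uses that $J$ is a function of $(M,S,Z)$ and that $MS\to KX\to Z$.

Apply Lemma 3 to $J'$, obtaining $p'_j$ and $\mathcal L'(j,z)$. Let $\Pi'_j=\sum_gp'_j(g)\,g$, summed over all pieces, and let $\Pi'_{j,z}$ be its restriction to $\mathcal L'(j,z)$. Then

$$P\big[P_{\bar Y|J'}(\bar Y|J')\le2^{\eta n}\Pi'_{J',Z}(\bar Y)\big]\ge1-\beta.\tag{7}$$

*Step 4: refining the summary.* Start with $F=(U,\Pi_{J,Z})$ and carry out Step 3. Evaluate the new lists at the *true* index, to obtain the RV $\Pi'_{J,Z}$. If $I(\Pi'_{J,Z};\bar Y|F,Z)>\beta^2$, append $\Pi'_{J,Z}$ to $F$ and repeat Step 3.

Each repetition raises $I(F;\bar Y|Z)$ by more than $\beta^2$. This quantity is at most $\ell+n\log|\mathcal Y|$, so the process stops after $O(n)$ rounds. The final pair $(F,Z)$ has a description of $2^{\ell+n(C+3\gamma)}$ bits. Oscar uses the final $J'$ and sends $S'$ to Bob.

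The message $M'$ is a guess of the uniform $M$ made from $(F,Z)$. Hence

$$P(M'=M)\le2^{2^{\ell+n(C+3\gamma)}}/|\mathcal M|=o(1).\tag{8}$$

*Step 5: Bob accepts.* Each $\Pi'_j$ has total mass at most 1. By Markov's inequality, $\Pi'_J(\bar Y)\le2^{\eta n}P_{\bar Y|J}(\bar Y|J)$ with probability $1-o(1)$. Together with (6), this gives

$$P\big[\Pi'_{J,Z}(\bar Y)\le2^{2\eta n}\Pi_{J,Z}(\bar Y)\big]\ge1-\beta-o(1).\tag{9}$$

The event in (9) is determined by $(F,Z,\bar Y,\Pi'_{J,Z})$. Replacing the last entry by $\Pi'_{J',Z}$ amounts to resampling it given $(F,Z)$. By the stopping rule and Pinsker's inequality, this changes the joint law by at most $\beta$ in total variation.

Combining this with (7), with probability at least $1-3\beta-o(1)$ we have

$$P_{\bar Y|J'}(\bar Y|J')\le2^{\eta n}\Pi'_{J',Z}(\bar Y)\le2^{3\eta n}\Pi_{J',Z}(\bar Y)\le2^{3\eta n}\Pi_{J'}(\bar Y).$$

By (5), it follows that

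$$P(\bar Y\in\mathcal B_{J'})\le3\beta+o(1)+2^{(3\eta-c')n}=3\beta+o(1).$$

Outside this event Bob outputs $M'$. By (8), Oscar succeeds with probability at least $1-3\beta-o(1)$. Since $\beta$ is arbitrary, the theorem follows. ∎

## VI. Efficiency

We now combine Theorems 1 and 2 and evaluate $\bar C$.

**Corollary 1.** Assume $C_s>0$ and $W_1(y|x)>0$ for all $x,y$. Then $\kappa+C_s\le C_{auth}(\kappa)\le\kappa+\bar C$ for every $\kappa\ge0$. Moreover $C_{auth}(\kappa)=\kappa+C_s$ in each of the following cases.

(a) The channel is physically degraded: $X\to Y\to Z$.

(b) The noises are independent, and $W_1,W_2$ are binary symmetric with crossover probabilities $0<p<\frac12$ and $1-2^{-h(p)}\le q\le\frac12$.

(c) The noises are independent, $W_2$ has no zero entry, and $\mu\le1-\zeta$, where
$$\mu=\max_{x,x',z}\ln\frac{W_2(z|x)}{W_2(z|x')},\qquad\zeta=\max_{x\ne x'}\sum_y\sqrt{W_1(y|x)W_1(y|x')}.$$

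Finally, for any such channel with independent noises, the best exponent among MACs with short tags is $\kappa+C_s$.

*Proof.* The two bounds and the last sentence are Theorems 1 and 2. It remains to show $\bar C\le C_s$ in cases (a)–(c). Let $V\to XZ\to Y$.

(a) We have $I(V;Y)-I(V;Z)\le I(V;Y|Z)\le I(X;Y|Z)=I(X;Y)-I(X;Z)\le C_s$.

(b) The hypothesis gives $q>p$, so $H(Y)\le H(Z)$ and $C_s=h(q)-h(p)$. Given $V=v$, let $a=\min_xP(x|v)$ and $e=P(Z\ne X|v)$. The average of $e$ is $q$. With $\bar h(t)=h(\min(t,\frac12))$,

$$H(Y|V=v)=h(a*p),\qquad H(Z|V=v)\le\bar h(a+e).$$

Put $\lambda=h'(q)$ and $b=h(q)-\lambda q-h(p)=-\log(1-q)-h(p)$. Then $b\ge0$ by hypothesis. We claim that

$$\bar h(a+e)-h(a*p)\le b+\lambda e.\tag{10}$$

If $a\ge q$, concavity gives $\bar h(a+e)\le h(a)+\lambda e\le h(a*p)+\lambda e$, which implies (10).

If $a\le q$, the tangent at $q$ gives $\bar h(a+e)\le b+h(p)+\lambda a+\lambda e$. So it suffices to show $h(p)+\lambda a\le h(a*p)$. This holds at $a=0$. It holds at $a=q$ because $h(p)+\lambda q\le h(q)\le h(q*p)$. It holds in between by concavity.

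Averaging (10) over $v$ gives $I(V;Y)-I(V;Z)\le b+\lambda q=h(q)-h(p)$.

(c) Work in nats. Let $\hat X$ be the most likely value of $X$ given $V$, and let $e=P(X\ne\hat X)$. The variational lower bound on mutual information gives

$$I(V;Z)\ge E\ln\frac{W_2(Z|\hat X)}{P_Z(Z)}\ge I(X;Z)-\mu e .$$

Mutual information is at least the cutoff rate, so

$$I(X;Y|V=v)\ge-\ln\sum_y\Big(\sum_xP(x|v)\sqrt{W_1(y|x)}\Big)^2\ge(1-\zeta)\Big(1-\sum_xP(x|v)^2\Big).$$

Thus $I(X;Y|V)\ge(1-\zeta)e$. Since $V\to X\to Y$, we get $I(V;Y)\le I(X;Y)-(1-\zeta)e$. Therefore $I(V;Y)-I(V;Z)\le I(X;Y)-I(X;Z)\le C_s$. ∎

### Comparison with the earlier schemes

The schemes of [1] and [2] have $\rho_{auth}=O(2^\ell)$. With a key of the same length, Theorem 1 multiplies this by almost $2^{nC_s}$. In cases (a)–(c), no further exponential factor is possible against a rushing attacker. This covers every stateless MAC of the form in Section III, whatever it sends over the noiseless channel and whether or not Bob decodes a tag.

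## VII. Conclusion

For channels with $C_s>0$ and no zero entry in $W_1$, the exponent of the authentication rate against a rushing attacker lies between $\kappa+C_s$ and $\kappa+\bar C$. It equals $\kappa+C_s$ in the cases of Corollary 1.

We have not determined it for all channels. For example, independent binary symmetric channels with $p<q<1-2^{-h(p)}$ remain open for MACs with long tags. The obstacle is that the forged message may depend on Oscar's own noise, which is why $V$ may depend on $Z$ in the definition of $\bar C$.

## Appendix

This Appendix proves Lemma 1. Logarithms here are natural, which affects only constants.

### A. Preparation

Call a distribution $Q$ on $\mathcal A^n$ *$\Lambda$-tensorizing* if, for all $\nu\ll Q$,

$$D(\nu\|Q)\le\Lambda\sum_i\big[D(\nu\|Q)-D(\nu_{-i}\|Q_{-i})\big].$$

The subscript $-i$ deletes coordinate $i$. Equivalently, $\mathrm{Ent}_Q(\phi)\le\Lambda\sum_iE\,\mathrm{Ent}(\phi|A_{-i})$ for all $\phi\ge0$, where $A\sim Q$.

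For densities on $\mathbb R^d$, write $\mathsf h$ for differential entropy. Write $\mathsf J(\rho)=E_\rho|\nabla\ln\rho|^2$ and $\mathsf J(\rho\|\pi)=E_\rho|\nabla\ln(\rho/\pi)|^2$. Conditional versions are averaged, and $W_2(\cdot,\cdot)$ now denotes the quadratic Wasserstein distance. For a random vector $\xi$, let $\xi^{(r)}=\xi+\sqrt rN$, with $N$ an independent standard Gaussian. We use the following facts.

- **(F1)** $\frac{d}{dr}\mathsf h(\xi^{(r)})=\frac12\mathsf J(\xi^{(r)})$. The quantity $\mathsf J(\xi^{(r)})$ is nonincreasing in $r$ and at most $d/r$.
- **(F2)** [19] If $\pi$ satisfies the log-Sobolev inequality $D(\rho\|\pi)\le C\mathsf J(\rho\|\pi)$ for all $\rho$, then $W_2^2(\rho,\pi)\le4CD(\rho\|\pi)$.
- **(F3)** [20] If $|\xi|\le1$, the law of $\xi^{(r)}$ satisfies a log-Sobolev inequality. Its constant is bounded uniformly for $r$ in a compact subset of $(0,\infty)$.
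- **(F4)** [21, Props. 1–2] For $\xi,\zeta$ with finite second moments,
$$|\mathsf h(\xi^{(r)})-\mathsf h(\zeta^{(r)})|\le\tfrac7r\big(E|\xi|^2+E|\zeta|^2+rd\big)^{1/2}\big(E|\xi-\zeta|^2\big)^{1/2}.$$
- **(F5)** [22, Ch. 11] Let $\ln\pi$ be smooth with Lipschitz gradient. Let $\nu_t$ be the law of the diffusion $d\xi_t=\nabla\ln\pi(\xi_t)\,dt+\sqrt2\,dB_t$, started with finite second moment and finite $D(\nu_0\|\pi)$. Then $D(\nu_t\|\pi)+\int_0^t\mathsf J(\nu_u\|\pi)\,du=D(\nu_0\|\pi)$.

### B. Useful lemmas

The first lemma is a variational form of Austin's decomposition by dual total correlation [15].

**Lemma 4.** For every RV $A\in\mathcal A^n$ and $\Lambda>0$ there is a finite RV $\Theta$ such that each $P_{A|\Theta=\vartheta}$ is $\Lambda$-tensorizing and

$$\sum_iI(\Theta;A_i|A_{-i})\le n\ln|\mathcal A|/\Lambda .$$

*Proof.* Maximize $I(\Theta;A)-\Lambda\sum_iI(\Theta;A_i|A_{-i})$ over $\Theta$. Up to a constant, this is the average of a continuous function of $P_{A|\Theta}$. So the maximum is attained, by Carathéodory's theorem and compactness. The maximum is nonnegative, which gives the stated inequality.

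Let $Q=P_{A|\Theta=\vartheta}$ and $\nu\ll Q$. For small $\tau>0$, split $Q=\tau\nu+(1-\tau)\nu'$, and let the bit $N$ indicate the part. Under $Q$,

$$I(N;A)=\tau D(\nu\|Q)+O(\tau^2),\qquad I(N;A_{-i})=\tau D(\nu_{-i}\|Q_{-i})+O(\tau^2).$$

By maximality, $I(N;A)\le\Lambda\sum_i[I(N;A)-I(N;A_{-i})]$. Divide by $\tau$ and let $\tau\to0$. ∎

The second lemma says that there are few tensorizing distributions, up to small distance. We smooth such a distribution by Gaussian noise and run a Langevin diffusion with a Moreau-regularized drift (compare [23]). From some starting point, the diffusion comes close to the distribution in bounded time. Its endpoint is then approximated by a polynomial of bounded degree in a Gaussian vector. Hermite truncation is used for a similar count in [24].

**Lemma 5.** For all $\Lambda,\epsilon>0$, the $\Lambda$-tensorizing distributions on $\mathcal A^n$ can be covered by $2^{n^{O(1)}}$ balls of $\bar d$-radius $\epsilon n$. The $O(1)$ depends only on $\mathcal A,\Lambda,\epsilon$.

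*Proof.* It suffices to obtain radius $O(\epsilon)n$ with an absolute implied constant. Identify letters with the standard basis vectors of $\mathbb R^{|\mathcal A|}$. Then $A\sim Q$ lies in $\mathbb R^d$, where $d=n|\mathcal A|$, and $|A|^2=n$. Let $q_s$ be the density of $A^{(s)}$, and put $\sigma=\epsilon/|\mathcal A|$.

We choose constants $C_1,\epsilon_1,r,t_0,\lambda$ in this order. None depends on $n$ or $Q$.

*Step 1: a log-Sobolev inequality.* Let $s\in[\sigma,2\sigma]$, let $u>0$ be smooth, and put $\phi(a)=E\,u(a+\sqrt sN)$. Then

$$\mathrm{Ent}_{q_s}(u)=E\,\mathrm{Ent}\big(u(A^{(s)})\,|\,A\big)+\mathrm{Ent}_Q(\phi).$$

The Gaussian log-Sobolev inequality bounds the first term. By tensorization, convexity of $\mathrm{Ent}$ and Jensen's inequality, the second term is at most

$$\Lambda\sum_iE\,\mathrm{Ent}\big(u(A^{(s)})\,|\,A_{-i},N_{-i}\big).$$

Apply (F3) to block $i$ in each summand. It follows that $q_s$ satisfies a log-Sobolev inequality with a constant $C_1=C_1(\Lambda,\sigma)$. Put $\epsilon_1=\epsilon/(12C_1^2)$.

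*Step 2: choosing the noise level.* Take $r$ such that $\sigma/(2r)$ is an integer and $2r|\mathcal A|/\sigma^2\le\epsilon_1$. Since $\mathsf J(q_\sigma)\le d/\sigma$, some $s\in[\sigma,2\sigma-2r]$ satisfies

$$\mathsf J(q_s)\le\mathsf J(q_{s+2r})+\epsilon_1n.\tag{11}$$

Write $q=q_s=\exp(\psi(x)-|x|^2/2s)$. Up to an additive constant, $\psi(x)=\ln E\,e^{\langle x,A\rangle/s}$. So $\psi$ is smooth and convex, with $|\nabla\psi|\le\sqrt n/s$.

*Step 3: the diffusion.* For $0<\lambda\le2\sigma^2$, let $\psi_\lambda(x)=\min_v[\psi(v)+|x-v|^2/2\lambda]$. This function is smooth, and its gradient is $1/\lambda$-Lipschitz. At the minimizer $v$, we have $\nabla\psi_\lambda(x)=\nabla\psi(v)=(x-v)/\lambda$. The tangent inequalities for $\psi$ at $v$ and at $x$ give

$$\tfrac\lambda2|\nabla\psi_\lambda|^2\le\psi-\psi_\lambda\le\tfrac\lambda2|\nabla\psi|^2.\tag{12}$$

Let $\pi\propto\exp(\psi_\lambda-|x|^2/2s)$. Run the diffusion of (F5) from $\xi_0=A^{(s)}$. Let $\nu_t$ be the law of $\xi_t$, and let $\nu_t^a$ be its law given $A=a$.

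For every $\rho$, the divergence $D(\rho\|\pi)$ equals $D(\rho\|q)+E_\rho(\psi-\psi_\lambda)$ plus a nonpositive constant. So (F5) and (12) give, for all $t$,

$$D(\nu_t\|q)+\tfrac\lambda2E|\nabla\psi_\lambda(\xi_t)|^2\le\tfrac\lambda2E_q|\nabla\psi|^2\le\frac{\lambda n}{2\sigma^2}.\tag{13}$$

Also $E\,D(\nu_0^A\|\pi)=I(A;\xi_0)+D(q\|\pi)\le n(\ln|\mathcal A|+1)$. By (F5), some $t\in(0,t_0]$ satisfies

$$E\,\mathsf J(\nu_t^A\|\pi)\le n(\ln|\mathcal A|+1)/t_0.\tag{14}$$

Put $\xi=\xi_t$. By (13) and (F2), we can couple $\xi$ with $\zeta\sim q$ so that

$$E|\xi-\zeta|^2\le2C_1\lambda n/\sigma^2.\tag{15}$$

*Step 4: the starting point is forgotten.* Integration by parts gives

$$\mathsf J(\rho)=E_\rho|\nabla\ln\rho+x/s|^2+2d/s-E_\rho|x|^2/s^2 .$$

For $\rho=q$, the vector in the first term is $\nabla\psi$. For $\rho=\nu_t^a$, it is $\nabla\psi_\lambda+\nabla\ln(\nu_t^a/\pi)$.

By (13), $E|\nabla\psi_\lambda(\xi)|^2\le E_q|\nabla\psi|^2\le n/\sigma^2$. By (14), the extra term is negligible for large $t_0$, uniformly in $\lambda$. By (15), the second moments of $\xi$ and $\zeta$ differ by $O(\sqrt\lambda)n$. Taking $t_0$ large and then $\lambda$ small therefore gives

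$$\mathsf J(\xi|A)\le\mathsf J(q)+\epsilon_1n.\tag{16}$$

Now apply (F4) conditionally on $A$, and average using Cauchy–Schwarz. With (F1) and (15), for $\lambda$ small enough,

$$\begin{aligned}\tfrac r2\mathsf J(\zeta^{(2r)}|A)&\le\mathsf h(\zeta^{(2r)}|A)-\mathsf h(\zeta^{(r)}|A)\\&\le\mathsf h(\xi^{(2r)}|A)-\mathsf h(\xi^{(r)}|A)+\tfrac r2\epsilon_1n\\&\le\tfrac r2\big(\mathsf J(\xi|A)+\epsilon_1n\big).\end{aligned}$$

The vector $\zeta^{(2r)}$ has law $q_{s+2r}$. So (11) and (16) yield

$$E\,\mathsf J\big(P_{\zeta^{(2r)}|A}\,\|\,q_{s+2r}\big)=\mathsf J(\zeta^{(2r)}|A)-\mathsf J(q_{s+2r})\le3\epsilon_1n .$$

By Step 1 and (F2), $E\,W_2^2(P_{\zeta^{(2r)}|A},q_{s+2r})\le\epsilon n$.

The added noises have second moments at most $2\sigma d=2\epsilon n$. The bound (15) is at most $\epsilon n$ for small $\lambda$. The triangle inequality therefore gives $W_2^2(\nu_t^a,Q)=O(\epsilon)n$ for some $a$.

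*Step 5: counting.* The drift has Lipschitz constant at most $1/\lambda+1/\sigma$, and norm at most $(|x|+\sqrt n)/\sigma$. By Gronwall's inequality, the Euler scheme with $m$ steps on $[0,t]$ has mean square error $O(n/m)$, with a constant independent of $n$ and $Q$. Choose a constant $m$ that makes this error at most $\epsilon n$.

Started from $a+\sqrt sN$, the scheme outputs $\Phi(N^*)$, where $N^*$ is standard Gaussian in dimension $(m+1)d$. The map $\Phi$ takes values in $\mathbb R^d$. It is $L$-Lipschitz for a constant $L$, and $E|\Phi|^2=O(n)$. Its Hermite components satisfy

$$\sum_jj\,E|\Phi_j|^2=E\|\nabla\Phi\|_{HS}^2\le L^2d .$$

Truncating at the constant degree $\lceil L^2|\mathcal A|/\epsilon\rceil$ thus costs at most $\epsilon n$ in mean square. The remaining coefficients lie in a ball of radius $O(\sqrt n)$ in dimension $n^{O(1)}$. This ball has a $\sqrt{\epsilon n}$-net of size $2^{n^{O(1)}}$.

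So $Q$ is within squared Wasserstein distance $O(\epsilon)n$ of one of $2^{n^{O(1)}}$ fixed distributions. Round each block to the nearest letter. Every wrong letter accounts for squared distance at least $1/2$, so the rounded distribution is within $\bar d$-distance $O(\epsilon)n$ of $Q$. ∎

### C. Proof of Lemma 1

We may assume $|\mathcal A|\ge2$. Put $\Lambda=6\ln|\mathcal A|/\alpha$, and let $\epsilon'>0$ be small.

*The set $\mathcal R$.* By Lemma 5, the $\Lambda$-tensorizing distributions have a $\bar d$-net of radius $\epsilon'n$ and size $2^{n^{O(1)}}$ that consists of $\Lambda$-tensorizing distributions. Let $\Gamma$ be the channel that replaces each letter independently, with probability $\epsilon'$, by a uniform letter. Let $\mathcal R$ be the image of the net under $\Gamma$.

*Property 1.* Let $Q$ be $\Lambda$-tensorizing, let $f$ be Lipschitz, and let $\nu_\theta\propto e^{\theta f}Q$. Each summand in the definition of tensorization is a divergence for a tilt by a function of range at most 1. It is therefore at most $\theta^2/8$. Hence

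$$\frac d{d\theta}\Big[\frac1\theta\ln E_Qe^{\theta f}\Big]=\frac{D(\nu_\theta\|Q)}{\theta^2}\le\frac{\Lambda n}8 .$$

Averaging over $\Gamma$ preserves the Lipschitz property, and $\Gamma$ acts independently on coordinates. With McDiarmid's bound for $\Gamma$, we get

$$\ln E_Re^{\theta(f-E_Rf)}\le(\Lambda+1)n\theta^2/8\qquad\text{for all }R\in\mathcal R .$$

Chernoff's bound gives Property 1, with a constant that does not depend on $\epsilon'$.

*Property 2.* Generate $\Theta$ from $A$ as in Lemma 4, so that $\Omega\to A\to\Theta$. The coordinates of $A$ are independent given $\Omega$, so

$$I(\Theta;A|\Omega)\le\sum_iI(\Theta;A_i|A_{-i},\Omega)\le\sum_iI(\Theta;A_i|A_{-i})\le\alpha n/6 .$$

Let $G_0\in\mathcal R$ be the image of a net point nearest to $P_{A|\Theta}$. Compare an optimal coupling of these two distributions with the coupling given by $\Gamma$. Data processing yields

$$D(P_{A|\Theta}\|G_0)\le\epsilon'n\ln(|\mathcal A|/\epsilon')-n\ln(1-\epsilon').$$

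This is at most $\epsilon n/6$ for small $\epsilon'$.

It remains to remove the randomness from $G_0$. By the strong functional representation lemma [18], we can write $G_0=g(A,\Xi)$, where $\Xi$ is independent of $(A,\Omega)$ and $H(G_0|\Xi)\le I(G_0;A)+O(\ln n)$. Since $I(G_0;\Omega|\Xi)\ge I(G_0;\Omega)$,

$$H(G_0|\Omega,\Xi)\le I(G_0;A|\Omega)+O(\ln n)\le\alpha n/3 .$$

Also $H(A|G_0,\Xi)=H(A)-H(G_0|\Xi)\ge H(A|\Theta)-O(\ln n)$. Hence

$$E\,D(P_{A|G_0\Xi}\|G_0)=E[-\ln G_0(A)]-H(A|G_0,\Xi)\le\epsilon n/3 .$$

Both quantities are averages over $\Xi$ of nonnegative terms. By Markov's inequality, one value of $\Xi$ makes them at most $\alpha n$ and $\epsilon n$ simultaneously. Fixing that value gives the function $g$. ∎
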